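# The optimal kernel and the optimal bandwidth ratio for jackknifed density estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the density estimator that removes the leading bias term by combining two kernel estimators with bandwidths $h$ and $rh$. For every $r$ we find the symmetric nonnegative kernel that minimizes the asymptotic mean integrated squared error. The joint minimum is attained only by the biweight kernel in the limit $r=1$. We give a necessary and sufficient condition for $r=1$ to be optimal for a given kernel, and show that the optimal ratios of symmetric unimodal kernels fill exactly the interval $[0.464\ldots,\,2.152\ldots]$. This settles problems left open by Sakhanenko. With $m$ bandwidths, some symmetric nonnegative kernel beats the classical optimal kernel of order $2m$ if and only if $m\ge4$.

**Key words:** kernel smoothing, generalized jackknife, optimal kernel, integrated mean square error

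## 1 Introduction

Let $\hat f_{n,h}(x)=\frac1{nh}\sum_{i=1}^nK\big(\frac{x-X_i}{h}\big)$ be the kernel estimator of a density $f$ on $\mathbb R$. Write $\mu_j(K)=\int w^jK(w)\,dw$ and $R(K)=\int K^2$. Let $\mathcal K$ be the class of symmetric probability densities with $R(K)<\infty$ and $\mu_4(K)<\infty$. We call $K\in\mathcal K$ *unimodal* if it is nonincreasing on $(0,\infty)$.

The generalized jackknife of Schucany and Sommers [12] and Jones and Foster [9] replaces $\hat f_{n,h}$ by $(r^2\hat f_{n,h}-\hat f_{n,rh})/(r^2-1)$. This is the kernel estimator with the fourth order kernel

$$T_rK(w)=\frac{r^2K(w)-r^{-1}K(w/r)}{r^2-1},\qquad r>0,\ r\ne1 .$$

For smooth $K$ the limit as $r\to1$ is $T_1K=\frac12(3K+wK')$; see [13] for the normal kernel. At the best bandwidth, the asymptotic mean integrated squared error (AMISE) equals $\frac98\,72^{-1/9}R(f^{IV})^{1/9}n^{-8/9}C_K(r)$, where

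$$C_K(r)=\mu_4(K)^{2/9}g_K(r)^{8/9},$$

$$g_K(r)=\sqrt r\,R(T_rK)=\sqrt r\;\frac{(r^4+r^{-1})R(K)-2rR(K;r)}{(r^2-1)^2},$$

and $R(K;r)=\int K(w)K(w/r)\,dw$. The constant $C_K(r)$ does not change when $K$ is rescaled.

Jones and Foster [9] minimized over $r$ numerically for a few kernels. The closest work to ours is Sakhanenko [11], who treated the problem analytically. Theorem 1 of [11] asserts that $r=1$ is optimal for a class of kernels supported on the whole line. Theorem 2 of [11] places the optimal $r\le1$ in $(0.3382,1]$ for smooth unimodal kernels. Theorem 3 of [11] concerns the nonexistence of an optimal kernel in the first class. For kernels of bounded support, both the optimal ratio and the optimal kernel are left open there.

A related classical result is that the polynomial kernels of Gasser, Müller and Mammitzsch [4] are optimal among kernels of a given order with the least possible number of sign changes; see Granovsky and Müller [5, 6] and Berlinet [2]. Some restriction is needed, since for general signed kernels the bias constant can be made arbitrarily small at bounded variance [10]. This theory does not decide our problem, because $T_rK$ may change sign any number of times. Indeed, Calonico, Cattaneo and Farrell [3] observe that kernels induced by other bias corrections can outperform the classical optimal ones.

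We solve the minimization problem over all of $\mathcal K$, both for fixed $r$ and jointly in $(K,r)$. We also replace the interval in [11] by the exact one, and the condition for $r=1$ by a necessary and sufficient one. The latter shows that Theorem 1 of [11] fails as stated. Finally, we determine for which numbers of bandwidths the jackknife can improve on the classical kernels.

Section 2 states the results, Section 3 discusses them, and Section 4 contains the proofs.

## 2 Main results

Put

$$J(K)=\int w^2K'(w)^2\,dw,\qquad H(K)=\int w^4K''(w)^2\,dw .$$

Derivatives are taken in the sense of distributions on $\mathbb R\setminus\{0\}$. We set $J(K)=\infty$ if $wK'$ is not a square integrable function, and similarly for $H$ and $w^2K''$. Define $g_K(1)=\frac32R(K)+\frac14J(K)$.

The problem becomes simpler on the logarithmic scale. Let $k(t)=\sqrt2\,e^{t/2}K(e^t)$ and $\nu(d\xi)=|\hat k(\xi)|^2d\xi/(2\pi)$, where $\hat k$ is the Fourier transform of $k$.

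**Proposition 1** *Let $K\ne0$ be symmetric and square integrable. For all $s\in\mathbb R$,*

$$g_K(e^s)=\int\gamma(s,\xi)\,\nu(d\xi),\qquad \gamma(s,\xi)=\frac{\cosh(5s/2)-\cos(s\xi)}{2\sinh^2s},\tag{1}$$

*where $\gamma(0,\xi)=\frac14(\frac{25}4+\xi^2)$. The function $g_K:(0,\infty)\to(0,\infty]$ is continuous, satisfies $g_K(1/r)=g_K(r)$, and attains its minimum. If $J(K)<\infty$, then $g_K(1)=R(T_1K)$.*

The inversion symmetry and, for smooth kernels, the value $g_K(1)$ are from [11]. By the symmetry it suffices to consider $r\ge1$.

**Theorem 1** *Let $K\ne0$ be symmetric and square integrable. The following are equivalent.*

*(i) $r=1$ is a point of local minimum of $g_K$.*

*(ii) $2H(K)+3J(K)\le30R(K)$.*

*(iii) $g_K(r)>g_K(1)$ for every $r\neq1$.*

For $K\propto(1-w^2)_+^p$ with $p>3/2$, evaluating beta integrals gives

$$\frac{2H+3J}{R}=\frac{15p(5p-4)}{2(2p-1)(2p-3)},$$

while $H=\infty$ for $0\le p\le3/2$. So $r=1$ is optimal exactly when $p\ge2$. The biweight kernel, $p=2$, gives equality in (ii).

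For the normal kernel the ratio is $75/8$, so $r=1$ is optimal. For $K\propto e^{-w^4}$ we have $J=\frac54R$ and $H=\frac{225}{16}R$, so the ratio is $255/8>30$ and $r=1$ is not even a local minimum. Yet this kernel is smooth and positive, and

$$\int K(w/r)[K(w)+wK'(w)]\,dw=-\frac1r\int wK(w)K'(w/r)\,dw>0 .$$

It therefore meets the hypotheses of Theorem 1 of [11] and is a counterexample to it.

Next, let $r_*=2.1525\ldots$ be the only root in $(1,\infty)$ of

$$Q(r)=r^6+r^5-8r^4+2r^3+2r^2-r-1 ,$$

so that $1/r_*=0.4645\ldots$

**Theorem 2** *(a) If $K\in\mathcal K$ is unimodal, then every point of minimum of $g_K$ lies in $[1/r_*,r_*]$. The endpoints are points of minimum if and only if $K$ is uniform.*

*(b) For every $\rho\in[1,r_*]$ there is a bounded unimodal $K\in\mathcal K$ with compact support whose points of minimum are exactly $\rho$ and $1/\rho$.*

Our main result identifies the optimal kernel. Define

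$$K_r^*(w)=\frac58(1-r^{-3})\sum_{j=0}^\infty r^{-2j}\,(1-r^{4j}w^4)_+\quad(r>1),\qquad K_1^*(w)=\frac{15}{16}(1-w^2)_+^2 .$$

These are unimodal densities supported on $[-1,1]$. Let $\sigma(x)=\sinh(x)/x$, with $\sigma(0)=1$.

**Theorem 3** *(a) For every $r=e^s\ge1$ and every $K\in\mathcal K$,*

$$C_K(r)\ \ge\ C_*(r):=\left[\frac{625}{5376}\cdot\frac{\sigma(3s/2)^9}{\sigma(s)^8\,\sigma(7s/2)}\right]^{2/9}.$$

*Equality holds if and only if $K$ is almost everywhere equal to a rescaling of $K_r^*$.*

*(b) The function $C_*$ is strictly increasing on $[1,\infty)$. Hence*

$$\min_{K\in\mathcal K,\ r>0}C_K(r)=\Big(\frac{625}{5376}\Big)^{2/9}\approx0.6199,$$

*and the minimum is attained only by $r=1$ with a rescaled biweight kernel.*

The resulting kernel $T_1K_1^*=\frac{15}{32}(3-7w^2)(1-w^2)_+$ is the fourth order kernel of [4]. Generating higher order polynomial kernels by such operations is familiar; see [2, 9]. Theorem 3 shows that no other nonnegative kernel or ratio does as well, regardless of sign changes.

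It is natural to ask whether this persists with more bandwidths. Let $m\ge2$ and $0<r_1<\dots<r_m$, and let $K\in\mathcal K$ have $\mu_{2m}(K)<\infty$. Richardson extrapolation (see e.g. [1]) gives the kernel

$$L(w)=\sum_{i=1}^m\frac{c_i}{r_i}K\Big(\frac w{r_i}\Big),\qquad c_i=\prod_{j\ne i}\frac{r_j^2}{r_j^2-r_i^2},\tag{2}$$

of order $2m$. Its optimized AMISE is proportional to $\Lambda_m(L)^{2/(4m+1)}$, where

$$\Lambda_m(L)=|\mu_{2m}(L)|\,R(L)^{2m}.$$

Let $I_m$ be the infimum of $\Lambda_m(L)$ over all such $K$ and $r_i$, and let $I_m^u$ be the same infimum with $K$ unimodal. Let $G_m$ be the kernel of [4]. It is the unique kernel of order $2m$ that is an even polynomial of degree $2m$ on $[-1,1]$ and vanishes for $|w|\ge1$.

**Theorem 4** *(a) $I_m=\Lambda_m(G_m)$ for $m=2,3$, and $I_m<\Lambda_m(G_m)$ for all $m\ge4$.*

*(b) $I_m^u=\Lambda_m(G_m)$ for $m=2,3,4$, and $I_m^u<\Lambda_m(G_m)$ for all $m\ge5$.*

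## 3 Conclusion and discussion

For two bandwidths, the choice of $K\in\mathcal K$ and $r$ by the AMISE criterion is now settled. A moderate ratio costs little if the kernel is matched to it: $C_*(1.5)\approx0.6219$ and $C_*(2)\approx0.6335$, against the optimum $0.6199$. Every optimal kernel has compact support, which explains why none was found in [11] among kernels supported on the whole line.

Table 2 of [11] suggests that kernels with a pole at the origin give much smaller constants, down to $0.0655$. Theorem 3 covers these kernels and rules out such values. For the kernel $P_{0.05}$ at the tabulated ratio $2.8153$, the formulas in Table 1 of [11] give a constant of about $0.90$.

With more bandwidths, the classical kernels can be beaten from order eight on, and from order ten on if $K$ must be unimodal. We do not determine the values of $I_m$ and $I_m^u$ in those ranges. All our results concern the asymptotic constant and not the error at a fixed sample size.

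## 4 Proofs

We write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\mathbb R)$ and $\partial=d/dw$. Let $\nu_j=\int\xi^j\,\nu(d\xi)$ for $j=0,2,4$.

### 4.1 Proof of Proposition 1

The map $K\mapsto k$ is an isometry from the even functions in $L^2(\mathbb R)$ onto $L^2(\mathbb R)$. With $D=d/dt$, it turns $w\partial$ into $D-\frac12$ and $w^2\partial^2$ into $(D-\frac12)(D-\frac32)$. By Plancherel's theorem,

$$R=\nu_0,\qquad J=\nu_2+\tfrac14\nu_0,\qquad H=\nu_4+\tfrac52\nu_2+\tfrac9{16}\nu_0,\tag{3}$$

including when the values are infinite. A change of variables gives

$$e^{-s/2}R(K;e^s)=\int k(t)k(t-s)\,dt=\int\cos(s\xi)\,\nu(d\xi).$$

Since $(r^2-1)^2=4r^2\sinh^2s$ for $r=e^s$, this proves (1) for $s\ne0$. For $s=0$, (1) follows from (3).

The function $\gamma$ is positive, continuous and even in $s$. Continuity of $g_K$ away from $1$ is clear. At $1$ it follows from Fatou's lemma and the bound $\gamma(s,\xi)\le\gamma(s,0)+\xi^2/4$. Also $g_K(e^s)\ge\nu_0\gamma(s,0)\to\infty$ as $|s|\to\infty$, so the minimum is attained.

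Finally, $T_1$ multiplies $\hat k$ by $\frac12(\frac52+i\xi)$, whose squared modulus is $\gamma(0,\xi)$. This gives the last claim. ∎

### 4.2 Proof of Theorem 1

Multiply $K$ by a constant so that $\nu_0=1$. Each of (i)–(iii) forces $g_K(1)<\infty$, so we may assume $\nu_2<\infty$. By (3), condition (ii) reads

$$\nu_4+4\nu_2\le\tfrac{225}{16}.\tag{4}$$

Put $E(s)=\int\big(\cos s\xi-1+\frac12s^2\xi^2\big)\nu(d\xi)$. The integrand lies between $0$ and $s^4\xi^4/24$. Hence $E(s)\le\nu_4s^4/24$, and Fatou's lemma gives $E(s)/s^4\to\nu_4/24\in(0,\infty]$ as $s\to0$. Expanding the hyperbolic functions in (1), we obtain

$$2\sinh^2s\,\big[g_K(e^s)-g_K(1)\big]=\sum_{j\ge2}\frac{b_js^{2j}}{(2j)!}-E(s),\tag{5}$$

where $b_j=(\frac{25}4)^j-4^{j-1}(\frac{25}4+\nu_2)$. In particular $b_2=\frac{225}{16}-4\nu_2$.

Under (i), the right side of (5) is nonnegative for small $s$. Dividing by $s^4$ and letting $s\to0$ gives $\nu_4\le b_2$, which is (4).

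Conversely, assume (4). Then $E(s)\le b_2s^4/24$. Since $\nu_2^2\le\nu_4$, (4) also gives $\nu_2\le9/4$. Therefore

$$b_j\ge(\tfrac{25}4)^j-\tfrac{17}2\,4^{j-1}>0\qquad\text{for all }j\ge3 .$$

So (5) is positive for $s\ne0$, which is (iii). Clearly (iii) implies (i). ∎

### 4.3 Proof of Theorem 2

(a) We use Khintchine's representation of a unimodal density: $K(w)=\pi((|w|,\infty))$ almost everywhere, for a $\sigma$-finite measure $\pi$ on $(0,\infty)$. Then $R(K;r)=2\iint\min(a,rb)\,\pi(da)\pi(db)$. Symmetrizing in $a$ and $b$ gives, for $r>1$,

$$B(r):=\frac{R(K;r)-R(K)}{r-1}=\iint\min\Big\{a,\ b,\ \frac{|a-b|}{r-1}\Big\}\,\pi(da)\pi(db).$$

Thus $B$ is nonnegative and nonincreasing. It is strictly positive unless $\pi$ is a point mass, that is, unless $K$ is uniform. By the definition of $g_K$,

$$g_K(r)=R(K)U(r)-V(r)B(r),$$

where

$$U(r)=\frac{r^5-2r^2+1}{\sqrt r\,(r^2-1)^2},\qquad V(r)=\frac{2r^{3/2}}{(r-1)(r+1)^2}.$$

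For $r>1$,

$$\frac{V'(r)}{V(r)}=\frac3{2r}-\frac1{r-1}-\frac2{r+1}<0,\qquad U'(r)=\frac{Q(r)}{2r^{3/2}(r-1)^2(r+1)^3}.$$

The polynomial $Q(1+x)=x^6+7x^5+12x^4-15x^2-12x-4$ has one sign change. So $Q$ has exactly one root $r_*>1$, and $U$ strictly decreases on $(1,r_*]$ and strictly increases on $[r_*,\infty)$. Since $VB$ is nonincreasing, $g_K$ strictly increases on $[r_*,\infty)$. With the inversion symmetry, this proves the first claim.

If $K$ is uniform, then $g_K=R(K)U$ on $(1,\infty)$, so $r_*$ is the only point of minimum in $[1,\infty)$. Otherwise $B(r_*)>0$. On $(1,r_*]$ we then have

$$g_K(r)\le R(K)U(r)-V(r)B(r_*),$$

with equality at $r_*$. The right side has derivative $-V'(r_*)B(r_*)>0$ at $r_*$. Hence $r_*$ is not a point of minimum.

(b) Consider the densities proportional to

$$\big(1-\lambda w^2-(1-\lambda)|w|^p\big)I(|w|\le1).$$

First keep $p=4$ and let $\lambda$ decrease from $2$ to $0$. Then keep $\lambda=0$ and let $p$ increase from $4$ to $\infty$. This is an $L^2$-continuous path of bounded unimodal densities from the biweight kernel to the uniform kernel.

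We claim that each kernel on the path has exactly one point of minimum in $[1,\infty)$. For the uniform kernel this was shown in (a). For finite $p$ we have $g_K(1)<\infty$, and

$$R(K;r)=d_0+d_1r^{-2}+d_2r^{-p}\qquad(r\ge1)$$

with $d_0>0$. Let $c=\min g_K>0$. For $r>1$, the function $r^{-1/2}(r^2-1)^2(g_K(r)-c)$ equals

$$\Phi(r)=R(K)r^4-cr^{7/2}+2cr^{3/2}-2d_0r-cr^{-1/2}+(R(K)-2d_1)r^{-1}-2d_2r^{1-p}.$$

These coefficients have at most five sign changes. By Descartes' rule for real exponents [8], the number of positive zeros of $\Phi$, counted with multiplicity, is at most the number of sign changes.

Now $\Phi$ has a zero of order at least two at $1$, and at every point of minimum $r>1$. If $1$ is itself a point of minimum, then (4) and (5) show that the zero at $1$ has order at least four. Two points of minimum in $[1,\infty)$ would thus give at least six zeros. This proves the claim.

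The point of minimum depends continuously on the kernel. Indeed, let $K_n\to K$ along the path, and suppose their points of minimum $\rho_n\in[1,r_*]$ converge to $\rho$. Pass to a subsequence along which $\hat k_n\to\hat k$ almost everywhere. By (1) and Fatou's lemma, for every $r>1$,

$$g_K(\rho)\le\liminf g_{K_n}(\rho_n)\le\lim g_{K_n}(r)=g_K(r).$$

So $\rho$ is the point of minimum of $g_K$ in $[1,\infty)$.

This point equals $1$ for the biweight kernel by Theorem 1, and $r_*$ for the uniform kernel. The intermediate value theorem completes the proof. ∎

### 4.4 Proof of Theorem 3

(a) We adapt the comparison argument that Hodges and Lehmann [7] used for the parabolic density. Fix $r\ge1$ and write $T=T_r$ and $K^*=K_r^*$. Put

$$\alpha=\frac{1-r^{-3}}{1-r^{-2}},\qquad\beta=\frac{1-r^{-7}}{1-r^{-2}},\qquad q(w)=(1-w^4)_+,$$

with $\alpha=3/2$ and $\beta=7/2$ when $r=1$. Since $\int q=8/5$ and $\int w^4q=8/45$, summing geometric series gives

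$$\mu_0(K^*)=1,\qquad\mu_4(K^*)=\frac{\alpha}{9\beta}.$$

For $r=1$ these are the biweight moments $1$ and $1/21$.

Let $K\in\mathcal K$, rescaled so that $\mu_4(K)=\mu_4(K^*)$. If $r=1$ we may assume $J(K)<\infty$, since otherwise $C_K(1)=\infty$.

*Step 1: the adjoint.* For $r>1$ the adjoint of $T$ is

$$T^*\psi(w)=\frac{r^2\psi(w)-\psi(rw)}{r^2-1}.$$

It commutes with $T$, because dilations commute. The series defining $K^*$ telescopes under $T^*$, and we get

$$T^*K^*=\tfrac58\alpha\,q.\tag{6}$$

For $r=1$, put $T^*=1-\frac12w\partial$. Direct differentiation again gives (6). In this case $T$ and $T^*$ multiply $\hat k$ by the conjugate factors $\frac12(\frac52\pm i\xi)$, and $K$, $K^*$, $q$ all have finite $J$. So in both cases

$$\langle TK,TK^*\rangle=\langle K,TT^*K^*\rangle=\tfrac58\alpha\,\langle K,Tq\rangle.\tag{7}$$

*Step 2: a pointwise inequality.* Write $q=1-w^4+d$, where $d(w)=(w^4-1)_+$. Applying the formula for $T$ pointwise gives

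$$Tq=\alpha-\beta w^4+Td .$$

The function $d$ is nonnegative, is nondecreasing in $|w|$, and vanishes on $[-1,1]$. Hence $Td\ge0$ almost everywhere, and $Td=0$ on $(-1,1)$.

*Step 3: comparison.* Since $K\ge0$, (7) yields

$$\langle TK,TK^*\rangle\ge\tfrac58\alpha\big(\alpha-\beta\mu_4(K)\big)=\tfrac59\alpha^2 .$$

Equality holds for $K=K^*$, which is supported on $[-1,1]$. Thus $R(TK^*)=\frac59\alpha^2$ and $\langle T(K-K^*),TK^*\rangle\ge0$. It follows that

$$R(TK)\ge R(TK^*)+R\big(T(K-K^*)\big).$$

The operator $T$ is injective. For $r>1$ this is because $\psi\mapsto r^{-1}\psi(\cdot/r)$ has norm $r^{-1/2}<r^2$. For $r=1$ it is because the multiplier has no zeros. Therefore $C_K(r)\ge C_{K^*}(r)$, with equality only if $K=K^*$ almost everywhere.

*Step 4: the value.* We have

$$C_{K^*}(r)^{9/2}=\frac{\alpha}{9\beta}\,r^2\Big(\frac59\alpha^2\Big)^4=\frac{5^4}{9^5}\cdot\frac{r^2\alpha^9}{\beta}.$$

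Substituting $\alpha=\frac32r^{-1/2}\sigma(3s/2)/\sigma(s)$ and $\beta=\frac72r^{-5/2}\sigma(7s/2)/\sigma(s)$ gives $C_{K^*}(r)=C_*(r)$.

(b) By Euler's product, $\log\sigma(s\sqrt y)=\sum_{j\ge1}\log\big(1+s^2y/(\pi^2j^2)\big)$. Hence

$$\frac{d}{d(s^2)}\log C_*(e^s)=2\sum_{j\ge1}\Big[\varphi_j\big(\tfrac94\big)-\tfrac89\varphi_j(1)-\tfrac19\varphi_j\big(\tfrac{49}4\big)\Big],\qquad\varphi_j(y)=\frac{y}{\pi^2j^2+s^2y}.$$

For $s>0$ each $\varphi_j$ is strictly concave, and $\frac94=\frac89\cdot1+\frac19\cdot\frac{49}4$. So every term is positive. The last claim follows from (a) and $C_K(1/r)=C_K(r)$. ∎

### 4.5 Proof of Theorem 4

*Step 1: preliminaries.* Write $[y_1,\dots,y_m]$ for the divided difference. For $y>0$, $y_i=r_i^2y$ and any function $\psi$,

$$\sum_{i=1}^mc_i\psi(y_i)=(-1)^{m-1}\,y_1\cdots y_m\;[y_1,\dots,y_m]\frac{\psi(z)}z.\tag{8}$$

Taking $\psi$ to be a power shows that the kernel (2) has order $2m$, and that $\mu_{2m}(L)=(-1)^{m-1}\mu_{2m}(K)\prod r_i^2$.

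Define

$$\mathcal T=\prod_{j=1}^{m-1}\frac{2j+1+w\partial}{2j}.$$

Suppose $K\in C^{m-1}$ has compact support. Apply (8) with $y=1$ to $\psi(z)=z^{-1/2}K(wz^{-1/2})$. As all $r_i\to1$, the divided difference converges uniformly in $w$ to a derivative at $z=1$, and differentiation shows that the limit of $L$ is $\mathcal TK$. The supports stay bounded, so

$$\Lambda_m(L)\to\Lambda_m(\mathcal TK).\tag{9}$$

By integration by parts, $\mathcal T$ multiplies $\mu_{2i}$ by $\prod_{j=1}^{m-1}(1-i/j)$.

Let $F$ be the density proportional to $(1-w^2)_+^m$. Then $\mathcal TF$ has the defining properties of $G_m$, so $\mathcal TF=G_m$. By (9),

$$I_m\le I_m^u\le\Lambda_m(G_m).$$

On $[-1,1]$ write $G_m(w)=P(w^2)$, with $P(y)=\sum_{i=0}^ma_iy^i$. The identity $G_m=\mathcal TF$ gives

$$a_0>0,\qquad(-1)^ma_m=a_0\prod_{j=1}^{m-1}\frac{2m+2j+1}{2j+1}>a_0 .$$

It also gives $P(1)=0$ and $(-1)^mP'(1)>0$, because $F$ has a zero of order $m$ at $1$ and $\mathcal T$ has order $m-1$. Put $\phi(y)=(-1)^mP(y)I(y>1)$. Then on the whole line

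$$G_m(w)=P(w^2)+(-1)^{m-1}\phi(w^2).\tag{10}$$

*Step 2: lower bounds.* Rescale $K$ so that $\mu_{2m}(L)=\mu_{2m}(G_m)$. This is possible because the two numbers have the same sign. Then $\int L(w)P(w^2)\,dw=R(G_m)$, and (10) gives

$$\langle L,G_m\rangle=R(G_m)+\int K(w)\,(-1)^{m-1}\sum_ic_i\phi(r_i^2w^2)\,dw.\tag{11}$$

If the last integral is nonnegative, the Cauchy–Schwarz inequality gives $R(L)\ge R(G_m)$, and so $\Lambda_m(L)\ge\Lambda_m(G_m)$.

By (8), it suffices that $\phi(y)/y$ have nonnegative divided differences of order $m-1$. This function is continuous and vanishes on $(0,1]$, and its derivative jumps upward at $1$. For $y>1$,

$$\Big(\frac{\phi(y)}y\Big)^{(m-1)}=(m-1)!\,\big(|a_m|-a_0y^{-m}\big)>0 .$$

It is therefore nondecreasing when $m=2$ and convex when $m=3$. This proves the equalities for $m=2,3$.

Now let $m=4$ and let $K$ be unimodal. Then $K$ is a mixture of symmetric uniform densities. So the same argument applies with $\phi$ replaced by $\bar\phi(y)=\int_0^1\phi(yt^2)\,dt$. This function vanishes on $(0,1]$. Since $\int_0^1G_4=\frac12$, for $y>1$ we have

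$$\bar\phi(y)=y^{-1/2}\int_1^{\sqrt y}P(x^2)\,dx=\sum_{i=0}^4\frac{a_iy^i}{2i+1}-\frac1{2\sqrt y}.$$

The function $\bar\phi(y)/y$ is $C^1$, and its second derivative jumps upward at $1$. Its third derivative for $y>1$ is

$$\tfrac23a_4-6a_0y^{-4}+\tfrac{105}{16}y^{-9/2},$$

which is positive because $a_4=\frac{143}7a_0>9a_0$. Thus $\bar\phi(y)/y$ has a convex derivative, and its third divided differences are nonnegative. This proves $I_4^u=\Lambda_4(G_4)$.

*Step 3: strict improvement.* Let $m\ge4$. Choose a smooth $\chi\ge0$, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[1,\infty)$, such that

$$(-1)^{m-1}\chi^{(m-3)}(0)<0 .$$

For $m\ge5$ we can also take $\chi$ nonincreasing, since the condition then involves only a derivative of order at least two. For $0<\delta<1/2$ put

$$\eta(w)=\chi\Big(\frac{|w|-1}\delta\Big)+\zeta(w).$$

Here $\zeta$ is smooth, even, supported in $\frac14\le|w|\le\frac12$, and chosen so that $\mu_0(\eta)=\mu_{2m}(\eta)=0$.

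All moments of $\mathcal T\eta$ up to order $2m$ vanish. Hence (10) gives

$$\langle\mathcal T\eta,G_m\rangle=2(-1)^{m-1}\int_1^{1+\delta}\mathcal T\eta(w)\,\phi(w^2)\,dw .$$

Substitute $w=1+\delta x$. Uniformly for $0\le x\le1$,

$$\mathcal T\eta(w)=\kappa_1\delta^{1-m}\big(\chi^{(m-1)}(x)+O(\delta)\big),\qquad\phi(w^2)=\kappa_2\,\delta\,\big(x+O(\delta)\big),$$

with constants $\kappa_1,\kappa_2>0$. Since $\int_0^1x\chi^{(m-1)}(x)\,dx=\chi^{(m-3)}(0)$, we obtain

$$\langle\mathcal T\eta,G_m\rangle=2\kappa_1\kappa_2\,\delta^{3-m}\big[(-1)^{m-1}\chi^{(m-3)}(0)+O(\delta)\big].$$

Fix $\delta$ so small that this is negative, and let $K=F+\varepsilon\eta$.

On $[\frac14,\frac12]$ both $F$ and $-F'$ are bounded away from zero. So for small $\varepsilon>0$, $K$ is a compactly supported $C^{m-1}$ density in $\mathcal K$, and it is unimodal when $m\ge5$. Moreover $\mu_{2m}(\mathcal TK)=\mu_{2m}(G_m)$, and for small $\varepsilon$,

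$$R(\mathcal TK)=R(G_m)+2\varepsilon\langle\mathcal T\eta,G_m\rangle+\varepsilon^2R(\mathcal T\eta)<R(G_m).$$

By (9), distinct $r_i$ close enough to $1$ give $\Lambda_m(L)<\Lambda_m(G_m)$. This proves both strict inequalities. ∎
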